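# The Number of Linear Programs Needed for Reasoning in Piecewise Linear Real-valued Logics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fagin, Riegel and Gray decide implication between interval-based sentences of Łukasiewicz or Gödel logic by solving $O(n^M)$ linear programs. Here $M$ is a fixed bound on the number of subformulas, and $n$ bounds the number of intervals attached to a formula. We determine how far this exponent can be lowered. We count the infeasible linear programs needed to certify an implication, when the programs may contain arbitrary inequalities in the values of the subformulas and all propositional reasoning is free. For Łukasiewicz logic and each fixed $M\ge3$, the worst-case number is $n^{\lfloor (M+5)/4\rfloor}$, up to a polylogarithmic factor. For Gödel logic it is $O(n)$. Every logic with finitely many rational piecewise linear unary and binary connectives behaves in one of these two ways. The lower bound uses no complexity assumption. We also give a decision procedure whose running time has exponent $M/4+O(\log M)$. For Łukasiewicz logic, some algorithm improves the constant $1/4$ if and only if, for some $k\ge3$, the $k$-SUM problem can be solved with exponent below $k/2$.

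**Significance.** Exact reasoning about degrees of truth is commonly reduced to linear programming. This work finds the cost that remains however well the linear programs over the truth values are chosen.

---

In a real-valued logic, knowledge about a formula takes the form of a set of possible truth values. Fagin, Riegel and Gray [1] gave a sound and complete calculus for such knowledge. When the sets are finite unions of rational intervals, they also gave a decision procedure for Łukasiewicz and Gödel logic. It chooses an interval for each subformula and a linear case for each connective, and tests the choice by linear programming. With $M$ subformulas and $n$ intervals per formula, this makes $O(n^M)$ tests.

A better procedure could do much less. It could learn from failed tests, introduce inequalities that occur nowhere in the input, and reuse intermediate conclusions. New inequalities are known to shorten some refutations exponentially [2]. A convincing lower bound should therefore allow all of these devices.

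**This paper.** We charge a procedure only for the linear programs that it finds infeasible. Their variables are the values of the subformulas, but their sizes and real coefficients are unrestricted. We call a collection of them a *certificate* if the desired implication follows from it by propositional reasoning, of any length. We prove the following for piecewise linear logics, as defined in Section 1.

1. Suppose that some connective has a two-dimensional linear piece that depends on both arguments, as in Łukasiewicz logic. Then for each fixed $M\ge3$, certificates of size $O(n^{\lfloor(M+5)/4\rfloor})$ always exist, and this is optimal up to a polylogarithmic factor.
2. In these logics, when $M$ grows, there are implications of length polynomial in $M$ all of whose certificates have size at least $M^M$.
3. In every other piecewise linear logic, including Gödel logic, size $O(n)$ suffices for each fixed $M$.
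4. For fixed $M$, implication can be decided in time $n^{M/4+O(\log M)}$, times a polynomial in the bit length of the endpoints. For the logics in item 1, improving the constant $1/4$ by any method is equivalent to beating exponent $k/2$ for some $k$-SUM problem.

The lower bound rests on a majority vote. We construct many clusters of nearby models, in which each model misses being a counterexample for a different reason. A vote within a cluster assigns a truth value to every linear inequality, and the outcome looks propositionally like a counterexample. The certificate must refute each such outcome. We arrange that one linear program can refute only a few.

**Overview.** Section 1 defines certificates. Section 2 proves a covering lemma, and Section 3 derives the lower bound from it. Section 4 gives the matching upper bound. Section 5 gives the decision procedure, and Section 6 the equivalence with $k$-SUM. Section 7 discusses related work.

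## 1. Sentences and certificates

A *constraint* has the form $\ell\ge0$ or $\ell>0$, where $\ell$ is an affine function with real coefficients. The constraints $\ell\ge0$ and $-\ell>0$ are each other's *negations*. A *system* is a finite set of constraints, with an equation counted as two constraints. It is *infeasible* if it has no real solution.

A logic is *piecewise linear* if it has finitely many connectives, each a map from $[0,1]$ or $[0,1]^2$ to $[0,1]$ of the following kind. Its domain is partitioned into finitely many *pieces*, each defined by a rational system, and on each piece it is a rational affine function. Continuity is not required. The logic is *additive* if some binary connective has a piece with nonempty interior on which it equals $w_1x+w_2y+w_0$, with $w_1w_2\neq0$.

Łukasiewicz logic is additive, because its disjunction is $\min\{1,x+y\}$. So is its weighted version, with finitely many positive rational weights. Gödel logic is piecewise linear and not additive. Throughout, the logic is fixed.

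A *model* gives each atomic proposition, or *atom*, a value in $[0,1]$. As in [1], an *interval-based sentence* has the form $(\sigma_1,\dots,\sigma_r;S_1\times\dots\times S_r)$, where each $S_i$ is a finite union of intervals with rational endpoints. The intervals may be open or closed at either end. The sentence holds when each formula $\sigma_i$ has its value in $S_i$.

An *instance* $(\Gamma,\gamma)$ consists of a finite set $\Gamma$ of these sentences and one more sentence $\gamma$. It is *valid* if $\Gamma\vDash\gamma$. We use three parameters.

- $M$ bounds the number of distinct subformulas, including the atoms and the formulas themselves. It is called the nesting depth in [1].
- $n$ bounds the number of intervals attached to any one formula, counted over all the sentences. In the notation of [1], we may take $n=(P+1)N$.
- $B$ bounds the bit length of the endpoints.

Give each subformula $\sigma_i$ a real variable $s_i$. Let $\Phi$ be the combination of constraints, using $\land$ and $\lor$, that says:

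(a) each $s_i$ lies in $[0,1]$;

(b) for each compound $\sigma_i$, the arguments lie in some piece of its connective, and $s_i$ equals that piece's affine function of the arguments;

(c) each component of each sentence of $\Gamma$ lies in one of its intervals;

(d) some component of $\gamma$ lies to the left or to the right of each of its intervals.

The instance is valid exactly when $\Phi$ has no real solution.

An *assignment* declares each constraint in the variables $s_i$ true or false. The only requirement is that a constraint and its negation receive opposite values. A system *refutes* an assignment if the system is infeasible and the assignment declares all its members true. A *certificate* is a finite set of infeasible systems that together refute every assignment satisfying $\Phi$. Its *size* is the number of systems. Let $L(M,n)$ be the least number such that every valid instance with parameters $M$ and $n$ has a certificate of at most that size.

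On a valid instance, the linear programs solved by the procedure of [1] form a certificate, once we add $O(Mn)$ two-element systems recording the order of the endpoints. The theory lemmas in a DPLL(T) refutation [3] of $\Phi$ also form a certificate, even if the solver introduces new inequalities in the $s_i$ and new propositional variables. Finally, consider a proof in the calculus of [1] whose components are subformulas of the instance. If its steps are checked from (a) and (b) by linear infeasibility tests and propositional reasoning, then those tests form a certificate.

We shall use Fourier–Motzkin elimination [4] in the following form. A nonnegative combination of constraints is taken to be strict when some strict constraint has a positive multiplier.

**Lemma 1.1.** *Fix the linear parts and the strictness of the constraints in a system, and let their constant terms vary. There is a finite set of nonnegative multiplier vectors, each cancelling all the variables, such that the system is infeasible exactly when one of the resulting constant constraints is false. If the linear parts are rational, so are these vectors.*

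## 2. Covering solutions by flats

Let $h\ge1$ and $k=2h+1$. A *flat* is a nonempty affine subspace $F$ of $\mathbb R^k$. Let $U(F)$ be the space of vectors $c$ such that $c\cdot z$ is constant for $z\in F$. Call $F$ *thin* if, for every nonempty $I\subseteq\{1,\dots,k\}$, the projection of $U(F)$ onto the coordinates in $I$ has dimension at least $\lceil |I|/h\rceil$. Translates and subflats of thin flats are thin.

**Lemma 2.1.** *Let $n\ge2$ and $\nu=\lceil\log_2n\rceil$. There are sets $Z_1,\dots,Z_k$, each of at most $n$ integers of $O(k\log(kn))$ bits, such that covering*
$$\Omega=\{z\in Z_1\times\dots\times Z_k:\ z_1+\dots+z_k=0\}$$
*requires at least $n^{h+1}/(k^7\nu)^{2k}$ thin flats.*

**Proof.** Put $T=k^6\nu$ and $Q=2(T+1)^kn^h$. Choose $z_{i,j}$, for $1\le i\le k$ and $1\le j\le n$, independently and uniformly from $\{1,\dots,Q\}$. Say that an index tuple $(j_1,\dots,j_k)$ *hits* $F$ if $(z_{1,j_1},\dots,z_{k,j_k})\in F$. We show that with positive probability, every thin flat is hit by fewer than $T^k$ tuples.

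Fix a thin flat $F$. In a sequence of index tuples, call coordinate $i$ of a tuple *new* if no earlier tuple has the same index in coordinate $i$. Call the sequence *fresh* if each of its tuples has a new coordinate. After $t$ tuples have been chosen, at most $t^k$ tuples have no new coordinate. So if $T^k$ tuples hit $F$, there is a fresh sequence of $T$ tuples that hit $F$.

Fix a fresh sequence, and reveal the random numbers in the order in which it uses them. Consider a tuple whose set of new coordinates is $I$. Its other entries have already been revealed. Membership in $F$ then imposes equations of rank at least $\lceil|I|/h\rceil$ on its new entries, which are independent and uniform. Hence its conditional probability of hitting $F$ is at most $Q^{-\lceil|I|/h\rceil}$.

At each step there are at most $T^{k-|I|}n^{|I|}$ tuples whose set of new coordinates is $I$. Since $n^h\le Q$, we have
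$$\sum_{I\ne\emptyset}T^{k-|I|}\,n^{|I|}\,Q^{-\lceil|I|/h\rceil}\ \le\ (T+1)^k\,\frac{n^h}{Q}\ =\ \frac12 .$$
Summing over all fresh sequences of length $T$, we find that $F$ is hit by $T^k$ or more tuples with probability at most $2^{-T}$.

We need only consider thin flats spanned by points of $\{1,\dots,Q\}^k$, since we may replace a flat by the affine hull of the grid points in it. A thin flat has dimension below $k$, so there are at most $Q^{k^2}$ of these. Now $\log_2(T+1)\le 6\log_2k+\nu\le5k\nu$, and $k\ge3$, so
$$k^2\log_2Q\le k^2(1+5k^2\nu+h\nu)\le6k^4\nu<T.$$
Thus $Q^{k^2}2^{-T}<1$, and some outcome has the desired property.

Fix that outcome. Some integer $b\le kQ$ is the sum of the entries for at least $n^k/(kQ)$ index tuples. Subtract $b$ from every $z_{k,j}$, and let $Z_i=\{z_{i,1},\dots,z_{i,n}\}$. Translation preserves thinness, so the number of thin flats needed to cover $\Omega$ is at least
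$$\frac{n^k}{kQT^k}=\frac{n^{h+1}}{2k(T+1)^kT^k}\ge\frac{n^{h+1}}{(k^7\nu)^{2k}}.$$
All the integers have absolute value at most $kQ$, which gives the bound on their length. $\Box$

## 3. The lower bound

Assume that the logic is additive, as witnessed by a connective $\alpha$ and a piece with slopes $w_1,w_2$. Choose a closed rational rectangle $J_1\times J_2$ of positive area in that piece. Let $(x_0,y_0)$ be its center, and let $f_0$ be the value of $\alpha$ there.

We use atoms $A_1,\dots,A_{2h}$ and $k=2h+1$ formulas $\tau_1,\dots,\tau_k$. Let $\tau_1=A_1$ and $\tau_k=A_{2h}$. For $1<i<k$, let $\tau_i$ be $A_{i-1}\mathbin\alpha A_i$ if $i$ is even, and $A_i\mathbin\alpha A_{i-1}$ if $i$ is odd. There are $4h-1$ subformulas in all. Call a model *local* if its odd-numbered atoms have values in $J_1$ and its even-numbered atoms have values in $J_2$.

Let $H=\{z\in\mathbb R^k:\sum_i z_i=0\}$, and let $\delta>0$ be rational. Every model is described by a unique $z\in H$, where the value of $A_i$ is
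$$x_0+\frac{\delta}{w_1}(z_1+\dots+z_i)\quad(i\text{ odd}),\qquad y_0-\frac{\delta}{w_2}(z_1+\dots+z_i)\quad(i\text{ even}).$$
In a local model, $\tau_i$ has the value $\phi_i(z_i)$, where
$$\phi_1(t)=x_0+\frac{\delta t}{w_1},\qquad \phi_k(t)=y_0+\frac{\delta t}{w_2},\qquad \phi_i(t)=f_0-(-1)^i\delta t\quad(1<i<k).$$
In particular, on local models the vector of values of all subformulas is an affine function $s(z)$ of $z\in H$.

Take the sets $Z_i$ of Lemma 2.1, and let $R\ge1$ bound the absolute values of their members. Choose $\delta$, of order $1/(kR)$, so that every $z\in H$ with $\max_i|z_i|\le R+1$ describes a local model. Let $\Gamma$ consist of

- $(\tau_i;\phi_i(Z_i))$, for $1\le i<k$;
- $(A_i;J_1)$ for odd $i$ and $(A_i;J_2)$ for even $i$, where $1<i<2h$.

Let
$$\gamma=\bigl(\tau_k;\ [0,1]\setminus\phi_k(Z_k^+)\bigr),\qquad\text{where } Z_k^+=\bigcup_{t\in Z_k}(t,t+1).$$
This instance is valid. Indeed, a counterexample would be local, and so $z_1,\dots,z_{k-1}$ would be integers while $z_k$ would not. That is impossible in $H$.

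We now define an assignment for each $z\in\Omega$. Let $e_1,\dots,e_k$ be the standard basis, and consider the $k$ *voters*
$$s\bigl(z+\varepsilon(e_k-e_i)\bigr),\qquad 1\le i\le k.$$
The truth of a given constraint at a given voter is the same for all sufficiently small $\varepsilon>0$. Let $V_z$ declare a constraint true if it holds at a majority of the voters for all such $\varepsilon$. Since $k$ is odd, $V_z$ is an assignment.

**Lemma 3.1.** *For every $z\in\Omega$, the assignment $V_z$ satisfies $\Phi$.*

**Proof.** All the voters come from local models. So they agree on (a), on the chosen piece and its equation in (b), and on the sentences involving $J_1$ and $J_2$.

For $i<k$, every voter except the $i$th gives $\tau_i$ the value $\phi_i(z_i)$. Every voter except the $k$th gives $\tau_k$ the value $\phi_k(z_k+\varepsilon)$. Since $k-1>k/2$, these values decide all constraints on a single $\tau_i$. They satisfy the rest of (c), and they satisfy (d). $\Box$

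The next lemma is the key step. It holds whatever the size and coefficients of the system.

**Lemma 3.2.** *For every infeasible system, the points $z\in\Omega$ such that the system refutes $V_z$ lie in a single thin flat.*

**Proof.** We may assume that there is such a point. By Lemma 1.1, the system has constraints with affine functions $\ell_1,\dots,\ell_r$, and there are $y_1,\dots,y_r>0$, such that $\sum_jy_j\ell_j$ is a constant $\kappa\le0$. Moreover, if $\kappa=0$ then one of these constraints is strict. Fix this choice, and write
$$\ell_j(s(z))=c_j\cdot z+b_j\qquad(z\in H).$$

Suppose that the system refutes $V_z$. Letting $\varepsilon$ tend to $0$ shows that $\ell_j(s(z))\ge0$ for every $j$. Hence $\kappa=0$, and $z$ lies in the flat
$$F=\{z\in H:\ c_j\cdot z+b_j=0\text{ for }1\le j\le r\}.$$
This flat does not depend on $z$. The space $U=U(F)$ is spanned by $c_1,\dots,c_r$ and the all-ones vector $\mathbf 1$.

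Let $\operatorname{med}(c)$ be the median of the $k$ coordinates of $c$. We claim that $\operatorname{med}$ is not linear on $U$. Let $\mu(c)$ be the last coordinate of $c$ minus $\operatorname{med}(c)$. At the $i$th voter, $\ell_j$ has the value $\varepsilon\, c_j\cdot(e_k-e_i)$, and the median of these values is $\varepsilon\mu(c_j)$. Each of our constraints wins its vote. So $\mu(c_j)\ge0$ for all $j$, and $\mu(c_j)>0$ for a strict constraint. Therefore $\sum_jy_j\mu(c_j)>0$.

On the other hand, $(\sum_jy_jc_j)\cdot z$ is constant on $H$. So $\sum_jy_jc_j$ is a multiple of $\mathbf 1$, and $\mu(\sum_jy_jc_j)=0$. This proves the claim.

Now let $I$ be a nonempty set of coordinates, and let $d$ be the dimension of the projection of $U$ onto $I$.

- We always have $d\ge1$, since $\mathbf 1\in U$.
- If $|I|>h$, then $d\ge2$. Otherwise every $c\in U$ is constant on $I$, which is a majority of the coordinates. Then $\operatorname{med}$ agrees on $U$ with a fixed coordinate, and so is linear.
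- If $|I|=2h+1$, then $d\ge3$. Otherwise $U$ is spanned by $\mathbf 1$ and one vector $c$. Since $k$ is odd, $\operatorname{med}(t\mathbf 1+t'c)=t+t'\operatorname{med}(c)$ for all real $t,t'$, and again $\operatorname{med}$ is linear.

In every case $d\ge\lceil|I|/h\rceil$, so $F$ is thin. $\Box$

**Theorem 3.3.** *Assume an additive piecewise linear logic. For all $M\ge3$ and $n\ge2$, there is a valid instance with at most $M$ subformulas for which every certificate has size at least*
$$\frac{n^{\lfloor(M+5)/4\rfloor}}{\bigl(M^7\lceil\log_2n\rceil\bigr)^{2M}}.$$
*Each formula of the instance has at most one connective and at most $n+1$ intervals. The intervals are closed, and their endpoints have $O(M\log(Mn))$ bits.*

**Proof.** Use the instance above with $h=\lfloor(M+1)/4\rfloor$, so that $k\le4h-1\le M$. By Lemma 3.1, a certificate refutes $V_z$ for every $z\in\Omega$. By Lemma 3.2, it yields a cover of $\Omega$ with at most one thin flat per system. Lemma 2.1 now gives the bound. $\Box$

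**Corollary 3.4.** *In an additive piecewise linear logic, for all large $M$ there is a valid instance of total length $M^{O(1)}$ for which every certificate has size at least $M^M$.*

**Proof.** Take $n=M^{68}$. Once $\lceil\log_2n\rceil\le M$, the bound is at least $M^{17M}/M^{16M}$. $\Box$

The calculus of [1] can also introduce formulas that are not subformulas of the instance. The next proposition shows that introducing $o(\log n)$ of them does not change the exponent in Theorem 3.3.

**Proposition 3.5.** *Let $p\ge2$ bound the number of pieces of each connective. Suppose that $q$ further compound formulas receive variables, that the enlarged family is closed under subformulas, and that (a) and (b) are extended to it. A certificate of size $C$ in the enlarged set of variables yields an ordinary certificate of size at most $p^q(C+O(1))$.*

**Proof.** Remove a new formula $\sigma_m$ that is not a subformula of any other. For each piece of its connective, substitute that piece's affine expression for $s_m$ throughout the certificate. This gives at most $pC$ infeasible systems.

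For real arguments in $[0,1]$, one of these substitutions satisfies the part of $\Phi$ concerning $\sigma_m$. This statement involves a bounded number of constraints. Add all infeasible systems formed from those constraints and their negations.

Take an assignment that satisfies the smaller $\Phi$ and is not refuted by an added system. It then satisfies the part concerning $\sigma_m$ under one of the substitutions. Evaluating every constraint through that substitution gives an assignment satisfying the larger $\Phi$. The given certificate refutes the latter assignment, so a substituted system refutes the former. We have thus removed one formula at the cost of replacing $C$ by $pC+O(1)$. Repeat $q$ times. $\Box$

We make no claim about certificates with many new real variables. An example is a mixed-integer encoding with a variable for every interval, such as the one used in the implementation accompanying [1].

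## 4. A matching upper bound

From now on $M$ is fixed, and constant factors may depend on it.

An *endpoint constraint* compares a variable $s_i$ with $0$, with $1$, or with an endpoint attached to $\sigma_i$. There are $O(n)$ of these. A *case* is a system $K$ obtained by choosing one piece, with its equation, for each compound formula in (b). There are $O(1)$ cases.

Join each compound formula to its immediate subformulas. A connected component of this graph with $a$ atoms and $g$ compound formulas has at most $2g$ edges. Hence
$$a\le g+1,\qquad\text{and so}\qquad a\le(M+1)/2. \tag{1}$$

**Lemma 4.1.** *Let $K$ be a case, and let $E$ be a minimal set of endpoint constraints such that $K\cup E$ is infeasible. Then $|E|\le\lfloor(M+1)/2\rfloor+1$. If the logic is not additive, then $|E|\le2$.*

**Proof.** We may assume that $K$ is feasible. Different components share no variables, so $E$ concerns a single component, say with $a$ atoms. On that component the solutions of $K$ form a convex set of dimension at most $a$. Helly's theorem says that a finite family of convex sets in $\mathbb R^a$ with empty intersection has at most $a+1$ members with empty intersection. So $|E|\le a+1$, and (1) applies.

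Now suppose that the logic is not additive. On a piece with nonempty interior, each connective depends on at most one argument. Any other piece of a binary connective lies on a line, and there the affine function can be rewritten to use one argument. So $K$ is equivalent to a system with at most two variables per constraint.

Replace the endpoint in each member of $E$ by a new variable of its own, and eliminate the $s_i$ by the Fourier–Motzkin method. Each step combines two constraints so as to cancel a shared variable, and so preserves the limit of two variables per constraint. Each final constraint therefore uses at most two members of $E$. One of them is false when the endpoints are restored, so minimality gives $|E|\le2$. $\Box$

**Lemma 4.2.** *Suppose that for a valid instance all the minimal sets in Lemma 4.1 have size at most $t$. Then there is a certificate of size $O(n^{\lceil t/2\rceil})$.*

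**Proof.** The *type* of a list of endpoint constraints records the variable, direction and strictness of each member, but not its endpoint. Fix a case $K$, a type of length at most $t$, and one of the multiplier vectors that Lemma 1.1 provides for them. There are $O(1)$ such choices.

Split a list of this type into a first part $E'$ and a second part $E''$, each of length at most $\lceil t/2\rceil$. The multipliers combine $K\cup E'$ into a constraint $\lambda'$, and $E''$ into a constraint $\lambda''$. For every choice of endpoints in $E'$, include the infeasible system $K\cup E'\cup\{\neg\lambda'\}$. For every choice of endpoints in $E''$, include $E''\cup\{\neg\lambda''\}$.

All the constraints $\lambda'$ and $\neg\lambda''$ have the same linear part. Sort them by increasing constant term, with strict before weak in a tie, so that each implies the next. Include $\{\lambda_1,\neg\lambda_2\}$ whenever $\lambda_2$ immediately follows $\lambda_1$. We have included $O(n^{\lceil t/2\rceil})$ systems in all.

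Suppose that an assignment satisfies $\Phi$ and is refuted by none of them. It declares some case $K$ true. This case is infeasible together with the true endpoint constraints, since a real solution would satisfy $\Phi$. So there is a true list $E'\cup E''$ of length at most $t$ that is infeasible with $K$.

Choose a multiplier vector that witnesses this. The assignment must declare the corresponding $\lambda'$ and $\lambda''$ true. Their sum is a false constant constraint, so $\lambda'$ equals or precedes $\neg\lambda''$ in the sorted order. The two-element systems then force $\neg\lambda''$ to be true, a contradiction. $\Box$

**Theorem 4.3.** *Fix a piecewise linear logic and $M\ge3$. If the logic is additive, then*
$$\Omega\!\left(\frac{n^{\lfloor(M+5)/4\rfloor}}{(\log n)^{2M}}\right)\ \le\ L(M,n)\ \le\ O\!\left(n^{\lfloor(M+5)/4\rfloor}\right).$$
*Otherwise, $L(M,n)=O(n)$.*

**Proof.** The lower bound is Theorem 3.3, applied with $n-1$. The upper bounds follow from Lemmas 4.1 and 4.2, since $t=\lfloor(M+1)/2\rfloor+1$ gives $\lceil t/2\rceil=\lfloor(M+5)/4\rfloor$. $\Box$

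## 5. A faster decision procedure

Theorem 4.3 does not charge for propositional reasoning. We now show that nearly the same exponent can be achieved when all the work is counted. The degree of $\operatorname{poly}(B)$ may depend on $M$, but the constant in $O(\log M)$ is absolute.

To look for a counterexample, we try each formula of $\gamma$ as the one that fails, and we try each case $K$. After sorting the endpoints, each subformula is confined to a union of $O(n)$ disjoint intervals. Connected components can be treated separately, and a component consisting of one atom is trivial.

Fix a component with $a$ atoms and $g\ge1$ compound formulas, which we call *gates*. A gate *touches* itself and its immediate subformulas. Put $\rho=g-a+1$. Then $\rho\ge0$ by (1), and
$$a\le(M+1-\rho)/2. \tag{2}$$

A *path decomposition* of a graph is a sequence of vertex sets, called bags, such that each edge lies in a bag and each vertex occupies a nonempty consecutive run of bags. Its width is the largest bag size minus one. We use two known facts. Forests on $v$ vertices have path decompositions of width $O(\log v)$ [5]. For every $\varepsilon>0$ and all large $v$, graphs on $v$ vertices with maximum degree at most three have path decompositions of width at most $(1/6+\varepsilon)v$ [6].

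**Lemma 5.1.** *The gates can be ordered so that, for every prefix, at most $W=2\rho/5+O(\log M)$ formulas are touched both by the prefix and by the remaining gates.*

**Proof.** Form the bipartite graph of the touching relation, with the gates on one side and all the formulas on the other. It is connected, with $a+2g$ vertices and at most $3g$ edges. So its cycle rank is at most $\rho$.

We first find a path decomposition of width $2\rho/5+O(\log M)$. If the cycle rank is at most one, deleting a vertex leaves a forest, and we are done. Otherwise, repeatedly delete leaves, and then suppress vertices of degree two. Splitting the vertices of degree above three gives a cubic multigraph on at most $2\rho-2$ vertices. By [6], it has a decomposition of width $2\rho/5+O(1)$.

Undoing the splits contracts edges, which does not increase the width. To restore a suppressed path, repeat a bag containing its ends and move along the path, using two extra places. To restore a deleted tree, repeat a bag containing its point of attachment and run through a decomposition of the tree, using $O(\log M)$ extra places.

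Now, for each gate, choose for each of its three edges the position of a bag containing that edge. If it has only two edges, list one position twice. Order the gates by the median of their three positions.

Take a nonempty prefix, and let $t$ be the median position of its last gate. Suppose that a formula $\sigma$ is touched from both sides and is not in bag $t$. If all bags containing $\sigma$ precede $t$, take a gate outside the prefix that touches $\sigma$. Its median position is at least $t$, so this gate is in bag $t$. Moreover, $\sigma$ is its only neighbor with chosen position below the median. If all bags containing $\sigma$ follow $t$, argue symmetrically with a gate in the prefix. Thus the formulas touched from both sides inject into bag $t$. $\Box$

For a set $D$ of gates, let $r(D)$ be the number of formulas that $D$ touches, minus $|D|$. A *label* of $D$ chooses an allowed interval for each touched formula, in such a way that the choices are jointly feasible with the part of $K$ belonging to $D$.

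**Lemma 5.2.** *Partition the gates into $D_1,\dots,D_k$, where $k$ is fixed, and let $r=\max_jr(D_j)$. In time $n^{r+1}\operatorname{poly}(B)$, satisfiability of the component reduces to $O(1)$ problems of the following form. There are $k$ lists of $O(n^r)$ vectors, of constant dimension and with rational entries of $O(B)$ bits. We must choose one vector from each list so that each coordinate of the sum is positive or nonnegative, as prescribed.*

**Proof.** The equations of $D_j$ express all the values it touches in terms of $r(D_j)$ of them. The endpoints define $O(n)$ hyperplanes in that space, which divide it into $O(n^{r(D_j)})$ faces. A face is compatible with at most one label, since the intervals for each formula are disjoint. The same count applies to partial labels. We can therefore list the labels by extending them one formula at a time, using $O(n^{r+1})$ feasibility tests of constant size.

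The component is satisfiable exactly when some choice of one label from each $D_j$ is feasible with the component's part of $K$. Group the labels according to which interval ends are open, and choose one group for each $j$. By Lemma 1.1, feasibility is now a fixed finite conjunction of linear inequalities in the endpoints. The left side of each is a sum of $k$ terms, one for each label, where constants are absorbed in the first term. These terms are the coordinates of the vectors. $\Box$

**Theorem 5.3.** *For a piecewise linear logic and fixed $M\ge3$, whether $\Gamma\vDash\gamma$ can be decided deterministically in time $n^{M/4+O(\log M)}\operatorname{poly}(B)$.*

**Proof.** Let $D_1$ be a prefix of the order in Lemma 5.1, and let $D_2$ be the rest. Then $r(D_1)+r(D_2)\le a+W$. As the prefix grows, $r(D_1)-r(D_2)$ goes from $-a$ to $a$ in steps of size at most four. So for some prefix the difference has absolute value at most two. By (2), both numbers are then at most
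$$\frac{a+W}{2}+1\ \le\ \frac M4-\frac{\rho}{20}+O(\log M). \tag{3}$$

Apply Lemma 5.2 with $k=2$. After negating one list, we must decide whether a vector of one list dominates a vector of the other. Replacing entries by ranks, with ties broken appropriately, handles strictness. For $X$ vectors in fixed dimension $d$, this dominance problem takes $O(X\log^dX)$ comparisons [7]. $\Box$

## 6. Dealing with arbitrary algorithms

The $k$-SUM problem asks whether one integer can be chosen from each of $k$ lists so that the sum is zero. Each list has at most $n$ integers of $B$ bits. The term $-\rho/20$ in (3) shows that only components with few cycles can be extremal for our procedure. Such components reduce to $k$-SUM with almost no loss.

**Theorem 6.1.** *For an additive piecewise linear logic, the following are equivalent. The algorithms may be taken to be both deterministic, or both randomized with bounded error.*

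1. *For some $\varepsilon>0$ and every sufficiently large fixed $M$, implication can be decided in time $n^{(1/4-\varepsilon)M}\operatorname{poly}(B)$.*
2. *For some $k\ge3$ and $\theta<1/2$, the $k$-SUM problem can be solved in time $n^{\theta k}\operatorname{poly}(B)$.*

**Proof.** Assume the first statement, and let $k$ be large and odd. Given lists $Z_1,\dots,Z_k$, build the instance of Section 3 with $Z_k$ in place of $Z_k^+$. It has a counterexample exactly when the lists have a solution. Since $M=2k-3$, the second statement follows.

Now assume the second statement. By increasing $\theta$, we may suppose that $\theta k\ge1$. We first show that a problem from Lemma 5.2 reduces to $\operatorname{poly}(B)$ instances of $k$-SUM, with no increase in list length.

In each coordinate, a nonzero sum has absolute value at least $2^{-O(B)}$. Scale so that it is at least $4k$, and round the entries down. The original sum is then nonnegative exactly when the rounded sum is at least $-2k$, and positive exactly when the rounded sum is at least $2k$. After negating and shifting, each condition reads $z_1+\dots+z_k\le b$, with nonnegative integers of $O(B)$ bits.

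We turn this inequality into equations by a device from [8, 9]. Put
$$d_t=\lfloor b/2^t\rfloor-\sum_j\lfloor z_j/2^t\rfloor .$$
The inequality holds exactly when $0\le d_0<k$, or $k\le d_t<2k$ for some $t\ge0$. Indeed, $d_t\ge k$ implies $\sum_jz_j<b$. Conversely, suppose that $d_0\ge k$. We have $d_t=0$ for large $t$, and $d_t\le2d_{t+1}+1$. So the last $t$ with $d_t\ge k$ has $d_t<2k$.

Try all $O(B)$ possibilities for $(t,d_t)$ in each of the constantly many coordinates. Each trial gives one equation per coordinate. Writing the coordinates as digits in a sufficiently large base packs these equations into one instance of $k$-SUM.

Next choose $\eta>0$ with $\theta/2+k\eta<1/4$. If a component has $\rho\ge\eta M$, then (3) already gives the exponent $(1/4-\eta/20)M+O(\log M)$.

Otherwise, cut the order of Lemma 5.1 into $k$ consecutive blocks $D_j$, possibly empty, each of which is the first to touch at most $a/k+2$ atoms. A formula that $D_j$ touches, and that is not one of its gates, is either one of those atoms or is touched by another block. Hence $r(D_j)\le a/k+2+2W$. Lemma 5.2 and the reduction above give an exponent of at most
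$$\theta k\,(a/k+3+2W)\ \le\ (\theta/2+k\eta)M+O(k\log M).$$
In both cases the coefficient of $M$ is below $1/4$, and the first statement follows. $\Box$

**Open problems:** Can the logarithmic factor in Theorem 4.3 be removed? Can the term $O(\log M)$ in Theorem 5.3 be replaced by a constant?

## 7. Related work

Mundici [10] proved that satisfiability in Łukasiewicz logic is NP-complete, and Hähnle [11] reduced many-valued deduction to mixed integer programming. The parameter $M$, and the bound that we improve, come from [1], where coNP-hardness is also shown for unbounded $M$. Badia, Fagin and Noguera [12] extend that framework to first-order and modal logic.

The closest lower bounds concern DPLL(T). Bjørner, Dutertre and de Moura [2] study formulas that need exponentially many theory lemmas over the original literals, but become easy with new ones. Hadarean, Horn and King [13] prove lower bounds by exhibiting assignments that require different lemmas. We follow that general plan. Their bounds assume a fixed alphabet of literals, and the majority vote is what lets us drop this assumption. Robere, Kolokolova and Ganesh [14] formalize proofs with new literals as the system $\mathrm{Res}^*(T)$. We know of no earlier superpolynomial bound on the number of theory lemmas for linear real arithmetic that allows arbitrary new inequalities and unlimited propositional reasoning.

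Chvátal [15] used large random coefficients to obtain hard knapsack problems. Part and Tzameret [16] proved exponential lower bounds for subset-sum instances in resolution over linear equations. Covering arguments have been used against branching proofs by Dantchev, Galesi, Ghani and Martin [17].

The splitting in Sections 4 and 5 is a form of the meet-in-the-middle method of Horowitz and Sahni [18]. Erickson [19] used infinitesimally perturbed inputs to prove an $\Omega(n^{\lceil k/2\rceil})$ bound for $k$-SUM on decision trees whose linear tests involve at most $k$ list entries. The unknowns in his model are the list entries, whereas in ours the lists are known and the unknowns are truth values.

Alman and Vassilevska Williams [20] recently gave a truly subquadratic algorithm for 3SUM. Chan, Itakura, Ma and Yu [21] obtained randomized time $O(n^{\lceil k/2\rceil-\varepsilon_k})$ for all odd $k\ge5$, on polynomially bounded integers. As far as we know, the second statement of Theorem 6.1 remains open. None of our results assumes an answer to it.

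## 8. Conclusions

For Łukasiewicz logic, the exponent $M$ in the number of linear programs used by Fagin, Riegel and Gray can be lowered to $\lfloor(M+5)/4\rfloor$. It cannot be lowered further by certificates over the values of the subformulas. The same holds in every additive piecewise linear logic, while in the remaining piecewise linear logics a linear number of programs suffices. The leading term $M/4$ is also attained in running time, and in the additive case, improving its coefficient is the same problem as beating exponent $k/2$ for some $k$-SUM.
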